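# Learning Representations with One Gradient Step: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Lee and Soltanolkotabi stated a risk bound for learning a degree $p$ polynomial of $r$ hidden directions in $\mathbb R^d$ with a two layer ReLU network, trained by one gradient step and then ridge regression. We give a short proof based on explicit output weights that extract a Taylor coefficient of the learned features. For constant or polylogarithmic $r$ we obtain their theorem in full, under weaker hypotheses and without its $n^{-1/4}$ term.

For polynomially growing $r$ we do not obtain the statement as printed, and we show that it is false. We prove it with an additive correction of at most $d^{-1/6}$. For well-conditioned targets this recovers the sample complexity $d^2r+dr^p$ and the width $r^p$ over the whole original range of $r$.

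## 1 Introduction

A kernel method fixes its features before seeing any labels, while a neural network can move its features toward the directions on which the labels depend. The main theorem of Damian, Lee and Soltanolkotabi [1] quantifies this advantage. For polynomials with few relevant directions and a non-degenerate mean Hessian, about $d^2$ samples suffice, whatever the degree.

Their argument concentrates the gradient uniformly over the sphere, and then bounds and inverts high order moment matrices of the empirical features. Its appendix contains more than thirty lemmas and corollaries. We ask:

> *Can good output weights for the learned features simply be written down?*

They can. Our contributions are the following.

1. **Explicit weights.** After rescaling, the population feature is a polynomial in the relevant part $u$ of the initial weight. Its lowest order term is a multiple of $Hu$, where $H$ is the mean Hessian. Extracting one Taylor coefficient removes all other terms exactly.
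2. **A short proof.** One operator norm bound controls the sampling noise. The proof has five lemmas and uses no nets and no eigenvalue bounds for empirical moment tensors. The algorithm is unchanged, including its reuse of the data.
3. **A correction.** When $r$ grows like a power of $d$, the bound of [1] can fail for every choice of output weights. We give a counterexample and a corrected bound.

## 2 Setup

### 2.1 Input Distribution and Target Function

We use the model of [1]. The $n$ samples are independent, with $x_i\sim N(0,I_d)$ and $y_i=f^\star(x_i)+\epsilon_i$. The noise $\epsilon_i$ is independent and uniform on $\{\pm\varsigma\}$, where $\varsigma\ge0$. The target is a degree $p$ polynomial with $\mathbb E f^\star(x)^2=1$.

**Assumption 1.** $f^\star(x)=f^\star(\Pi x)$, where $\Pi$ is the orthogonal projection onto an $r$-dimensional subspace $S^\star$.

**Assumption 2.** The matrix $H=\mathbb E\nabla^2f^\star(x)$ has rank $r$.

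Put $K=\|H^\dagger\|_{\rm op}$ and $\kappa=K/\sqrt r$. Parseval's identity gives $\|H\|_F^2\le2$, so $K^2\ge r/2$.

### 2.2 The Network and Loss

The network is $f_\theta(x)=\sum_{j\le m}a_j\sigma(w_j\cdot x+b_j)$, with $\sigma(t)=\max(t,0)$. Initially the biases vanish and the neurons form $m/2$ independent pairs. The two neurons of a pair share a weight drawn from $N(0,I_d/d)$ and have output weights $+1$ and $-1$. Hence the initial network is zero.

The loss is $\mathcal L=\frac1n\sum_i(f_\theta(x_i)-\tilde y_i)^2$, where $\tilde y_i$ are the preprocessed labels defined below.

### 2.3 Notation

Constants depend only on $p$ and an upper bound for $\varsigma$. An unmarked norm is Euclidean or Frobenius. Let $\iota=\log(mnd)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$. For random $Z$ and deterministic $A$, we write $Z=\tilde O(A)$ if
$$(\mathbb E\|Z\|^q)^{1/q}\le(q\iota)^CA\qquad\text{for all }q\ge2 .$$
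Such bounds pass to sums, products and conditional expectations. Taking $q$ to be a multiple of $\iota$ shows that they also pass to maxima of polynomially many variables, and that $\|Z\|\le\iota^{C'}A$ with probability at least $1-n^{-4}$.

## 3 Main Results

**Algorithm 1** (from [1]).

1. Set $\alpha=\frac1n\sum_i y_i$, $\beta=\frac1n\sum_i y_ix_i$ and $\tilde y_i=y_i-\alpha-\beta\cdot x_i$.
2. Set $W^{(1)}=W^{(0)}-\eta_1(\nabla_W\mathcal L+\lambda_1W^{(0)})$, with $\lambda_1=1/\eta_1$.
3. Redraw the biases $b_j\sim N(0,1)$.
4. For $t=2,\dots,T$, update $a\leftarrow a-\eta(\nabla_a\mathcal L+\lambda a)$.
5. Return $\hat f_a(x)=\alpha+\beta\cdot x+a^\top\sigma(W^{(1)}x+b)$.

Write
$$\mathcal E=\sqrt{\frac{d\,r^p\kappa^{2p}}n}+\sqrt{\frac{r^p\kappa^{2p}}m}.$$
Theorem 1 of [1] assumes $n\ge\tilde\Omega(d^2\kappa^2r)$ and $d\ge\tilde\Omega(\kappa r^{3/2})$. It asserts that, with probability at least $0.99$,
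$$\mathbb E_{x,y}|\hat f_a(x)-y|-\varsigma\le\tilde O(\mathcal E+n^{-1/4}).\tag{$*$}$$
Those hypotheses imply the two standing hypotheses of our theorem.

**Theorem 1.** *Let $n\ge d^2r$ and $d\ge2r$, and take $\eta_1=\sqrt{\pi d/2}/\iota^C$ for a large constant $C$. For each bound below there is a deterministic $\lambda>0$ such that, for sufficiently small $\eta$ and $T=\tilde\Theta(\eta^{-1}\lambda^{-1})$, the output of Algorithm 1 satisfies that bound with probability at least $0.99$.*

*(a) For all $r$ and $\kappa$,*
$$\mathbb E_{x,y}|\hat f_a(x)-y|-\varsigma\le\tilde O\big(r^{p^2/4}\,\mathcal E\big).$$

*(b) If $d\ge\tilde\Omega(\kappa^3r^{3/2})$, then*
$$\mathbb E_{x,y}|\hat f_a(x)-y|-\varsigma\le\tilde O\Big(\mathcal E+\frac{\kappa^4r^2}{d^{3/2}}\Big).$$

For constant or polylogarithmic $r$, part (a) proves $(*)$ for all admissible $d,n,m,\kappa,\varsigma$. It also removes the term $n^{-1/4}$ from the conclusion and $\kappa$ from the hypotheses.

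Part (b) treats larger $r$. Its extra term is at most $d^{-1/6}$, and it gives $(*)$ itself whenever $\min(m,n/d)\le d^3K^{2p-8}$. If $\kappa=\tilde O(1)$, its hypothesis on $d$ is that of [1]. In that case $n=\tilde O(d^2r+dr^p)$ and $m=\tilde O(r^p)$ suffice for vanishing excess risk.

These results fall short of $(*)$ for unrestricted $r$. Some loss is unavoidable.

**Theorem 2.** *Let $r$ be even, and set $d=r^2$, $m=r^8$, $n=r^{10}$ and $\varsigma=0$. There is a target with $p=4$ and $\kappa=\Theta(1)$ for which the following holds. For any $\eta_1\ge\sqrt d/\operatorname{polylog}(r)$, with probability $1-o(1)$ as $r\to\infty$,*
$$\inf_{a\in\mathbb R^m}\mathbb E_{x,y}|\hat f_a(x)-y|\ge r^{-3/2}/\operatorname{polylog}(r).$$

These parameters satisfy the hypotheses of [1], and the range of $\eta_1$ includes the step size used there. The bound $(*)$ would give $\tilde O(r^{-2})$.

## 4 Related Work

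The closest work is [1], and we keep its outline: expand the gradient in Hermite polynomials, build an infinite-width network, sample it, and apply a Rademacher bound. Representing polynomials through random biases and isolating one training point also come from there. We use none of its lemmas.

Theorem 2 points to a specific step of [1], the corollary in Appendix A.2.2 that constructs $z_T$. There a moment matrix is bounded below on tensors over $S^\star$. From this it is inferred that these tensors lie in its range and that its pseudoinverse is bounded on them. The inference is invalid. For example, $\left(\begin{smallmatrix}1&t\\t&t^2\end{smallmatrix}\right)$ has quadratic form $1$ at $e_1$, yet $e_1$ is outside its range for every $t\neq0$. The components of the features orthogonal to $S^\star$ must be accounted for.

Shi, Wei and Liang [2] place the result in a general framework, drawing on the analysis of [1]. Dandi et al. [3] determine which directions one step can learn. Zhang et al. [4] reach nearly linear sample complexity for constant $r$ and $\kappa$, using a smooth activation, many first-layer steps and sample splitting. We know of no earlier short proof of $(*)$ or counterexample to it.

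Several of our tools have precedents. Ba et al. [5] bound the first gradient in operator norm when $n\asymp d$. Young, Montúfar and Sonthalia [6] match Hermite polynomials to each neuron's variance. The Hermite tensors of biased ReLUs, which drive our lower bound, were used for identification by Awasthi, Tang and Vijayaraghavan [7].

## 5 Proof Sketches

### 5.1 Proof of Theorem 1

Let $C_k=\mathbb E\nabla^kf^\star(x)$, and let $v(w)$ be the rescaled population gradient at an initial weight $w$. Random biases let a neuron imitate the polynomial $\langle v^{\otimes k},He_k(x)\rangle$. So we need weights $z_k$ with $\mathbb E_w[z_kv^{\otimes k}]=C_k$.

Up to scalar factors, $v^{\otimes k}$ is a polynomial in $u=\sqrt d\,\Pi w$ that begins with $(Hu)^{\otimes k}$. Applying $\langle C_k,(H^\dagger\nabla_u)^k\rangle/k!$ at $u=0$ returns exactly $C_k$. Gaussian integration by parts writes this derivative as an integral against an explicit $z_k$, which gives (a). Evaluating at the origin costs a power of $r$. Averaging the derivative over $u$ avoids that cost and leaves a small error, which gives (b).

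The sampling noise in $v$ has length $d/\sqrt n$. Apart from a constant shift that nearly cancels, it is spread evenly over $d$ directions. It therefore contributes only $\sqrt{d/n}$ to an average over neurons.

### 5.2 Proof of Theorem 2

For a suitable target, all learned directions nearly satisfy one quartic equation. Reproducing $C_4$ then requires large output weights. High tensor powers of distinct directions are almost orthogonal, so large weights create high degree errors that cannot cancel.

## 6 Discussion and Future Work

Two questions remain when $r$ is more than polylogarithmic. First, in the range $\kappa r^{3/2}\ll d\ll\kappa^3r^{3/2}$ we have only bound (a). Second, our counterexample is noiseless. It does not decide whether $(*)$ holds for a fixed $\varsigma>0$ with constants that depend on $1/\varsigma$.

## A Proofs

The standard facts (F1)–(F5) are stated in Appendix C. Put
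$$f_\circ(x)=f^\star(x)-C_0-C_1\cdot x=\sum_{k=2}^p\frac{\langle C_k,He_k(x)\rangle}{k!}.$$
Each $C_k$ is a symmetric tensor over $S^\star$, with $\|C_k\|^2\le k!$ and $C_2=H$. We treat both parts of Theorem 1 together by setting
$$(B,\delta)=(r^{p^2/4}K^p,\ 0)\ \text{ in case (a)},\qquad(B,\delta)=(K^p,\ K^4/d^{3/2})\ \text{ in case (b)}.$$
Only Lemma 2 distinguishes the cases.

### A.1 Hermite Expansions

Write $w\sim N(0,I_d/d)$ as $w=u/\sqrt d+\tau\omega$. Here $u$ is standard Gaussian on $S^\star$, $\tau\ge0$, and $\omega$ is a uniform unit vector orthogonal to $S^\star$. These three variables are independent. Define
$$v(w)=\sqrt{2\pi d}\;\mathbb E_x[f_\circ(x)\,x\,\sigma'(w\cdot x)].$$
Since $\sigma$ is positively homogeneous and $\sigma(t)-t/2$ is even,
$$\sqrt{2\pi}\,\mathbb E_x[f_\circ(x)\sigma(w\cdot x)]=\sum_l\gamma_l\,C_l(w^{\otimes l})\|w\|^{1-l}.$$
The sum runs over even $l\in[2,p]$, and $\gamma_l=\sqrt{2\pi}\,\mathbb E[\sigma(Z)He_l(Z)]/l!$ for $Z\sim N(0,1)$. In particular $\gamma_2=1/2$.

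Let $s$ be the largest odd integer at most $p+1$, and put $V=\|w\|^sv$. Differentiating in $w$ gives
$$V=\sum_l\gamma_l\left[l\,\|w\|^{s+1-l}\,\frac{C_l(u^{\otimes(l-1)})}{d^{(l-2)/2}}-(l-1)\|w\|^{s-1-l}\,\frac{C_l(u^{\otimes l})}{d^{(l-1)/2}}\,w\right].\tag{1}$$
The powers of $\|w\|$ here are even and nonnegative, and $\|w\|^2=\tau^2+\|u\|^2/d$. Thus, for fixed $\tau$ and $\omega$, $V$ is a polynomial in $u$:
$$V=\tau^{s-1}Hu+(\text{terms of degrees }2,\dots,s\text{ in }u).\tag{2}$$

**Lemma 1.** *The function $v$ is odd, $v=\tilde O(1)$, and $v=Hu+\tilde O(\sqrt{r/d})$.*

*Proof.* Oddness is visible in (1). By (F1), (F2) and $\|\Pi^{\otimes i}\|=r^{i/2}$,
$$C_l(u^{\otimes j})=\tilde O(r^{j/4}),\qquad Hu=\tilde O(1),\qquad\|w\|=1+\tilde O(d^{-1/2}).$$
Substituting in (1) gives $V=Hu+\tilde O(\sqrt{r/d})$. Since $v$ is independent of $\|w\|$ and $\mathbb E\|w\|^{sq}\ge1$, the moments of $v$ are at most those of $V$. Hence $v=\tilde O(1)$ and $v-V=(1-\|w\|^s)v=\tilde O(d^{-1/2})$. ∎

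**Lemma 2.** *For $2\le k\le p$ there is a polynomial $\zeta_k(u)=\tilde O(B)$, with Hermite components only in degrees $k,k+2,\dots$, such that $z_k(w)=\zeta_k(u)\|w\|^{ks}$ satisfies*
$$\|\mathbb E[z_kv^{\otimes k}]-C_k\|\le\tilde O(\delta).$$

*Proof.* Note that $z_kv^{\otimes k}=\zeta_kV^{\otimes k}$. Let $D=H^\dagger\nabla_u$, let $\Delta$ be the Laplacian in $u$, and let $c=\mathbb E\tau^{k(s-1)}$. Since $\mathbb E\tau^2\ge1/2$, Jensen's inequality gives $c\gtrsim1$. For a symmetric $k$-tensor $M$ over $S^\star$, define
$$\zeta_{M,j}=\frac{\big\langle((H^\dagger)^{\otimes k}M)\otimes\Pi^{\otimes j},\,He_{k+2j}(u)\big\rangle}{c\,k!}=\tilde O(K^kr^{j/2}\|M\|).$$
Integration by parts and the product rule give, for any polynomial $F$,
$$\mathbb E_u[\zeta_{M,j}F]=\frac{\mathbb E_u[\Delta^j\langle M,D^k\rangle F]}{c\,k!},\qquad\langle M,D^k\rangle(Hu)^{\otimes k}=k!\,M.\tag{3}$$

*Case (a).* Take
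$$\zeta_k=\sum_{0\le j\le p^2/2}\frac{(-1/2)^j}{j!}\,\zeta_{C_k,j}.$$
By (2), the polynomial $G=\langle C_k,D^k\rangle V^{\otimes k}$ has degree at most $k(s-1)\le p^2$, and $G(0)=k!\,\tau^{k(s-1)}C_k$. By (3) and (F1),
$$\mathbb E_u[\zeta_kV^{\otimes k}]=\frac{\mathbb E_u[e^{-\Delta/2}G]}{c\,k!}=\frac{G(0)}{c\,k!}.$$
Averaging over $\tau$ gives exactly $C_k$.

*Case (b).* For a tensor-valued polynomial $F(u)$, regard $D^lF(u)$ as a linear map on $(S^\star)^{\otimes l}$, and put $[F]=\sum_{l=0}^k\|D^lF(u)\|_{\rm op}$. The product rule and (3) give
$$[F\otimes G]\lesssim[F][G],\qquad\|\mathbb E(\zeta_{M,0}F)\|\lesssim\|M\|\,\mathbb E[F].$$
Since $\sqrt r\lesssim K$, we have $[Hu]=\tilde O(1)$ and $[u]=\tilde O(K)$. It follows that $[C_l(u^{\otimes j})]=\tilde O(K^j)$ and $[\|u\|^2]\le\sqrt r\,[u^{\otimes2}]=\tilde O(K^3)$.

Write $V=A+\phi\,\omega$, where $A\in S^\star$ and the scalar $\phi$ depend only on $(u,\tau)$. Inserting these bounds in (1), with $K^3\le d$, yields
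$$[A-\tau^{s-1}Hu]=\tilde O(K^3/d),\qquad[\phi]=\tilde O(K^2/\sqrt d).$$
By (3), the map $M\mapsto\mathbb E(\zeta_{M,0}A^{\otimes k})$ on symmetric tensors over $S^\star$ is therefore within $\tilde O(K^3/d)\le1/2$ of the identity in operator norm. Let $M$ be the preimage of $C_k$, so that $\|M\|\lesssim1$, and take $\zeta_k=\zeta_{M,0}$.

Up to permutation, the other terms of $V^{\otimes k}$ are $\phi^jA^{\otimes(k-j)}\otimes\omega^{\otimes j}$ with $j\ge1$. We have $\mathbb E\omega=0$. For an independent copy $\omega'$, we also have $\|\mathbb E\omega^{\otimes j}\|^2=\mathbb E(\omega\cdot\omega')^j\lesssim d^{-j/2}$. These terms thus contribute $\sum_{j=2}^k\tilde O((K^2d^{-3/4})^j)=\tilde O(\delta)$. ∎

### A.2 Random Feature Approximation

Take $w$ independent of the data, and define the empirical feature
$$\hat v(w)=\frac{\sqrt{2\pi d}}n\sum_i\tilde y_ix_i\sigma'(w\cdot x_i).$$
Write $\tilde y_i=y_i^\circ-e_i$, where $y_i^\circ=f_\circ(x_i)+\epsilon_i$ and $e_i=(\alpha-C_0)+(\beta-C_1)\cdot x_i$. A prime on a data-dependent quantity means that $(x_1,y_1)$ has been replaced by an independent copy.

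**Lemma 3.**

1. *$\max_i|e_i|=\tilde O(\sqrt{d/n})$ and $\hat v-\hat v'=\tilde O(d/n)$.*
2. *$\hat v(w)=v(w)+\mu+\xi(w)$, where $\mu$ does not depend on $w$ and $\mu,\xi=\tilde O(d/\sqrt n)$.*
3. *The map $\Xi:h\mapsto\mathbb E_w[h\xi]$ from $L^2(w)$ to $\mathbb R^d$ satisfies $\|\Xi\|_{\rm op}=\tilde O(\sqrt{d/n})$.*

*Proof.* Let $X$ have rows $x_i$. Then $\|X\|_{\rm op}=\tilde O(\sqrt n)$ by (F2).

*Part 1.* By (F3), $\alpha-C_0$ and $\beta-C_1$ are $\tilde O(\sqrt{d/n})$. Also $\alpha-\alpha'$ and $\beta-\beta'$ are $\tilde O(\sqrt d/n)$. As $\beta'$ is independent of $x_1$,
$$e_1=(\alpha-C_0)+(\beta'-C_1)\cdot x_1+(\beta-\beta')\cdot x_1=\tilde O(\sqrt{d/n}).$$
The same bound holds for each $e_i$ by symmetry. The vector $(\tilde y_i-\tilde y_i')_{i\ge2}$ has norm at most $\sqrt n|\alpha-\alpha'|+\|X\|_{\rm op}\|\beta-\beta'\|=\tilde O(\sqrt{d/n})$. So the terms $i\ge2$ change the sum defining $\hat v$ by $\tilde O(\sqrt d)$ in total. The term $i=1$ also changes it by $\tilde O(\sqrt d)$.

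*Part 2.* Put $\psi_i(w)=\operatorname{sign}(w\cdot x_i)$, so that $\sigma'(w\cdot x_i)=(1+\psi_i)/2$ almost surely. Since $\mathbb E[y_i^\circ x_i]=0$, the decomposition holds with
$$\mu=\frac{\sqrt{2\pi d}}{2n}\sum_i(y_i^\circ-e_i)x_i,$$
$$\xi=\frac{\sqrt{2\pi d}}{2n}\Big[\sum_i\big(y_i^\circ x_i\psi_i-\mathbb E[y_i^\circ x_i\psi_i\mid w]\big)-\sum_ie_ix_i\psi_i\Big].$$
The centered sums are $\tilde O(\sqrt{nd})$ by (F3). The sums involving $e_i$ have norm at most $\|X\|_{\rm op}\sqrt n\max_i|e_i|=\tilde O(\sqrt{nd})$.

*Part 3.* Define $\Psi:L^2(w)\to\mathbb R^n$ by $(\Psi h)_i=\mathbb E_w[\psi_ih]$, and let $\bar X$ have rows $x_i/\|x_i\|$. By (F4), $\Psi\Psi^*$ is obtained by applying $\frac2\pi\arcsin$ entrywise to $\bar X\bar X^\top$. This is a convex combination of positive Hadamard powers, so (F4) gives
$$\|\Psi\|_{\rm op}\le\|\bar X\|_{\rm op}=\tilde O(\sqrt{n/d}).$$
The last bound follows from $\bar X=\mathbb E[X\mid\bar X]/\mathbb E\|x_1\|$.

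The rank one operators $Z_i=y_i^\circ x_i\otimes\psi_i$ satisfy
$$\Big\|\sum_i Z_iZ_i^*\Big\|_{\rm op}\le\max_i|y_i^\circ|^2\|X\|_{\rm op}^2,\qquad\Big\|\sum_i Z_i^*Z_i\Big\|_{\rm op}\le\max_i\|y_i^\circ x_i\|^2\|\Psi\|_{\rm op}^2.$$
Both bounds are $\tilde O(n)$. By (F3), the first sum in $\xi$ has operator norm $\tilde O(\sqrt n)$. The second sum is the operator $X^\top\operatorname{diag}(e)\Psi$, whose norm is also $\tilde O(\sqrt n)$. ∎

In particular $\hat v=\tilde O(1)$. Since $\hat v'$ is independent of $x_1$, also
$$\hat v\cdot x_1=\hat v'\cdot x_1+\tilde O(d^{3/2}/n)=\tilde O(1).\tag{4}$$

**Lemma 4.** *The tensor $\hat C_k=\mathbb E_w[z_k\hat v^{\otimes k}]$ satisfies $\hat C_k-C_k=\tilde O(\delta+B\sqrt{d/n})$.*

*Proof.* Telescoping writes $\hat v^{\otimes k}-(v+\mu)^{\otimes k}$ as a sum of $k$ terms. Each is a permutation of $\xi\otimes U$ for a tensor $U=\tilde O(1)$. Applying $\Xi$ to each coordinate of $z_kU$ gives
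$$\|\mathbb E_w[z_k\,\xi\otimes U]\|\le\|\Xi\|_{\rm op}\big(\mathbb E_w\|z_kU\|^2\big)^{1/2}=\tilde O(B\sqrt{d/n}).$$

Now expand $\mathbb E_w[z_k(v+\mu)^{\otimes k}]$ in powers of $\mu$. Lemma 2 handles the term without $\mu$. Terms with one $\mu$ vanish, because $z_kv^{\otimes(k-1)}$ is odd. For $j\ge2$, the polynomial $\zeta_k$ is orthogonal to $(Hu)^{\otimes(k-j)}$, so Lemma 1 gives $\mathbb E[z_kv^{\otimes(k-j)}]=\tilde O(B\sqrt{r/d})$. Terms with $j\ge2$ factors $\mu$ are therefore $\tilde O(B\frac{d^2}n\sqrt{r/d})$. This is $\tilde O(B\sqrt{d/n})$ because $n\ge d^2r$. ∎

Using (4), fix $L=\iota^C$ with $\mathbb P(|\hat v\cdot x_1|>L)\le n^{-4}$, and set $\eta_1=\sqrt{\pi d/2}/L$. Each of the $m/2$ neurons initialized with $a_j=+1$ then has $w_j^{(1)}=\hat v(w_j)/L$. Write $\mathcal L(a)$ for the loss in step 4 of the algorithm, and put
$$\mathcal E_B=\delta+B\big(\sqrt{d/n}+1/\sqrt m\big).$$

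**Lemma 5.** *There is a random $a^\star\in\mathbb R^m$ with $\sqrt m\,\|a^\star\|=\tilde O(B)$ and $\mathbb E\big(\sqrt{\mathcal L(a^\star)}-\varsigma\big)_+\le\tilde O(\mathcal E_B)$.*

*Proof.* With $\mathcal H_k$ as in (F1), define
$$P_w(t)=\sum_{k=2}^p\frac{z_k(w)}{k!}\,\mathcal H_k\big(Lt,\|\hat v(w)\|^2\big),\qquad t_w=\hat v(w)\cdot x_1/L.$$
At $t=t_w$, both arguments of $\mathcal H_k$ are $\tilde O(1)$. Replacing $\hat v$ by $\hat v'$ changes them by $\tilde O(d^{3/2}/n)\le\tilde O(\sqrt{d/n})$. Hence
$$\mathbb E_wP_w(t_w)=\sum_{k=2}^p\frac{\langle\hat C_k',He_k(x_1)\rangle}{k!}+\tilde O(B\sqrt{d/n})=f_\circ(x_1)+\tilde O(\mathcal E_B).\tag{5}$$
The last step uses Lemma 4, (F2), and the independence of $\hat C_k'$ and $x_1$.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi$ be the standard normal density, and put
$$h(w,b)=(\chi P_w)''(-b)/\varphi(b)=\tilde O(B).$$
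Two integrations by parts give $\mathbb E_b[h(w,b)\sigma(t+b)]=(\chi P_w)(t)$.

Set $a_j^\star=\frac2mh(w_j,b_j)$ on the neurons initialized with $a_j=+1$, and $a_j^\star=0$ on the others. Let $F(x)=a^{\star\top}\sigma(W^{(1)}x+b)$. Given the data, $F(x_1)$ is an average of $m/2$ i.i.d. terms, each $\tilde O(B)$. By (F3),
$$F(x_1)=\mathbb E_w(\chi P_w)(t_w)+\tilde O(B/\sqrt m).$$
By Hölder's inequality, removing $\chi$ costs at most $\tilde O(B)\,\mathbb P(|t_w|>1)^{1/4}\le\tilde O(B/n)$ in $L^2$. With (5) this gives $\mathbb E(F(x_1)-f_\circ(x_1))^2\le\tilde O(\mathcal E_B^2)$. The same bound holds at every $x_i$ by symmetry.

Finally, $|\epsilon_i|=\varsigma$, so the triangle inequality gives
$$\sqrt{\mathcal L(a^\star)}\le\varsigma+\max_i|e_i|+\Big(\frac1n\sum_i(F(x_i)-f_\circ(x_i))^2\Big)^{1/2}.$$
The last two terms have expectation $\tilde O(\mathcal E_B)$. ∎

### A.3 Proof of Theorem 1

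Let $\mathcal F_R$ consist of the functions $\sum_jc_j\sigma(\theta_j\cdot(x,1))$ with $\|\theta_j\|\le1$ and $\sum_j|c_j|\le R$. Write $\mathbb E_n$ for the sample mean and $\varrho_i$ for independent uniform signs. Applying (F5) first to the loss and then to $\sigma$ gives
$$\mathbb E\sup_{f\in\mathcal F_R}(\mathbb E_{x,y}-\mathbb E_n)\big(|f(x)-y|-|y|\big)\le4R\,\mathbb E\Big\|\frac1n\sum_i\varrho_i(x_i,1)\Big\|\le4R\sqrt{\frac{d+1}n}.$$
The supremum is nonnegative, and $(\mathbb E_{x,y}-\mathbb E_n)|y|=\tilde O(n^{-1/2})$. Since $t=\sigma(t)-\sigma(-t)$, we have $\hat f_a\in\mathcal F_R$ whenever
$$R\ge2\|(\beta,\alpha)\|+\sqrt m\,\|a\|\max_j\|(w_j^{(1)},b_j)\|.$$
Both $\|(\beta,\alpha)\|$ and the maximum are $\tilde O(1)$.

By Lemma 5 and Markov's inequality, there are therefore deterministic numbers $1\le\bar B\le\tilde O(B)$ and $m^{-1/2}\le\bar{\mathcal E}\le\tilde O(\mathcal E_B)$ such that, with probability at least $0.995$,
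$$\sqrt m\,\|a^\star\|\le\bar B,\qquad\sqrt{\mathcal L(a^\star)}\le\varsigma+\bar{\mathcal E},\tag{6}$$
$$\varsigma\le\mathbb E_{x,y}|\hat f_a(x)-y|\le\sqrt{\mathcal L(a)}+\bar{\mathcal E}\quad\text{whenever }\sqrt m\,\|a\|\le3\bar B.\tag{7}$$
The first inequality in (7) holds for any predictor, because the noise is uniform on $\{\pm\varsigma\}$.

Set
$$\gamma=\bar{\mathcal E}(\varsigma+\bar{\mathcal E}),\qquad\lambda=2m\gamma/\bar B^2,\qquad\mathcal J(a)=\mathcal L(a)+\tfrac\lambda2\|a\|^2.$$
By (6), $\mathcal J(a^\star)\le\varsigma^2+3\gamma$. On the sphere $\sqrt m\,\|a\|=3\bar B$, (7) gives $\mathcal L\ge\varsigma^2-2\gamma$, and so $\mathcal J\ge\varsigma^2+7\gamma$. The convex set $\{\mathcal J\le\varsigma^2+4\gamma\}$ contains $a^\star$ and misses this sphere, so it lies inside the sphere. By (7), each of its points satisfies
$$\mathbb E_{x,y}|\hat f_a(x)-y|\le\sqrt{\varsigma^2+4\gamma}+\bar{\mathcal E}=\varsigma+3\bar{\mathcal E}.$$

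It remains to see that the algorithm reaches this set. Step 4 is gradient descent on the $\lambda$-strongly convex quadratic $\mathcal J$. For $\eta\le1/\|\nabla^2\mathcal J\|_{\rm op}$,
$$\mathcal J(a^{(T)})\le\mathcal J(a^\star)+(1-\eta\lambda)^{T-1}\mathcal J(a^{(1)}).$$
Since $a^{(1)}\in\{\pm1\}^m$ and $\gamma\ge1/m$, we have $\mathcal J(a^{(1)})/\gamma\le\operatorname{poly}(m,n,d)$ with probability at least $0.995$. The last term is then at most $\gamma$ once $T\ge C\iota/(\eta\lambda)$. Substituting the two choices of $(B,\delta)$ in $\mathcal E_B$ proves (a) and (b). ∎

## B Lower Bound

*Proof of Theorem 2.* Let $J$ be diagonal, with $r/2$ entries equal to $1$, $r/2$ entries equal to $-1$, and the rest zero. Take
$$f^\star(x)=\frac{c_0}{\sqrt r}\langle J,He_2(x)\rangle+\frac{c_0}r\langle J\otimes J,He_4(x)\rangle,\qquad c_0=(10+16/r)^{-1/2}.$$
Since $\|\operatorname{Sym}(J\otimes J)\|^2=(r^2+2r)/3$, this target has unit norm. Moreover
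$$H=\frac{2c_0}{\sqrt r}J,\qquad\kappa=\frac1{2c_0},\qquad C_4=\frac{24c_0}r\operatorname{Sym}(J\otimes J).$$
We work on an event of probability $1-o(1)$ on which the estimates of Step 1 hold for all neurons. From here on, $\tilde O$ denotes a deterministic bound on that event.

**Step 1: the learned directions nearly solve a quartic equation.** Normalize the $m/2$ independent initial weights to unit length, which does not change $\hat v$. For each of them, $u=\sqrt d\,\Pi w$ satisfies, by (F2),
$$\|u\|^2=r+\tilde O(\sqrt r),\qquad Q:=u^\top Ju/\sqrt r=\tilde O(1).$$
Distinct weights also satisfy $u_i\cdot u_j=\tilde O(\sqrt r)$.

Put $\nu=\hat v(w)/(2c_0)$ and $\Pi^\perp=I-\Pi$. We have $C_4(u^{\otimes3})=24c_0QJu/\sqrt r$ and $C_4(u^{\otimes4})=24c_0Q^2$. Lemma 3 gives $\hat v-v=\tilde O(r^{-3})$. Formula (1) therefore yields
$$\Pi\nu=\frac{Ju}{\sqrt r}+\tilde O(r^{-3/2}),\qquad\Pi^\perp\nu=-\frac Q{2\sqrt d}\,\Pi^\perp w+\tilde O(r^{-3}).$$
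It follows that
$$r(\nu^\top J\nu)^2=Q^2+\tilde O(1/r),\qquad4d\|\Pi^\perp\nu\|^2=Q^2+\tilde O(1/r),\qquad\|\Pi\nu\|^2=1+\tilde O(r^{-1/2}).$$
Let $S=r\,J\otimes J-4d\,\Pi\otimes\Pi^\perp$ and $\theta_j=\nu_j/\|\nu_j\|$. Then
$$\langle S,\theta_j^{\otimes4}\rangle=\tilde O(r^{-1/2}),\qquad\theta_i\cdot\theta_j=\tilde O(r^{-1/2})\quad(i\ne j).\tag{8}$$
On the other hand, $\|S\|\lesssim r^{7/2}$ and $\langle S,C_4\rangle=8c_0(r^2+2r)$. The lower bound on $\eta_1$ also gives $\max_j|b_j|/\|w_j^{(1)}\|\le\Lambda$ for some polylogarithmic $\Lambda$.

**Step 2: high degree coefficients control low degree ones.** Fix any $a$. The two neurons of pair $j$ point along $\pm\theta_j$. Hence $\hat f_a$ is an affine function plus $\sum_j\rho_j(\theta_j\cdot x)$, where
$$\rho_j(z)=\int\frac{\sigma(z-t)}{\varphi(t)}\,d\pi_j(t)$$
and $\pi_j$ is a signed measure on two points $t_{j1},t_{j2}\in[-\Lambda,\Lambda]$. For $k\ge2$, two integrations by parts give
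$$\mathbb E_x[\hat f_a(x)He_k(x)]=\sum_jc_{jk}\theta_j^{\otimes k},\qquad c_{jk}=\int He_{k-2}\,d\pi_j.$$

Put $F=\hat f_a-f^\star$ and $\Gamma=\max_{0\le k\le20}\|\mathbb E_x[F\,He_k]\|$. For $17\le k\le20$, (8) shows that the Gram matrix of the $\theta_j^{\otimes k}$ is within $m\,\tilde O(r^{-17/2})=o(1)$ of the identity in operator norm. Since $C_k=0$ for these $k$, we get $\sum_jc_{jk}^2\le2\Gamma^2$.

Next, expand the identity $\int(t-t_{j1})(t-t_{j2})He_k(t)\,d\pi_j=0$ using $tHe_k=He_{k+1}+kHe_{k-1}$. This expresses $k(k-1)c_{jk}$ as a combination of $c_{j,k+1},\dots,c_{j,k+4}$ with coefficients $\tilde O(1)$. Downward induction gives
$$\sum_jc_{jk}^2\le\tilde O(\Gamma^2)\qquad(2\le k\le20).\tag{9}$$
By (8), (9) and Cauchy–Schwarz,
$$r^2\lesssim\langle S,C_4\rangle\le\|S\|\,\Gamma+\sum_j|c_{j4}|\,|\langle S,\theta_j^{\otimes4}\rangle|\le\tilde O\big(r^{7/2}+\sqrt{m/r}\big)\,\Gamma.$$
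As $m=r^8$, we conclude that $\Gamma\ge r^{-3/2}/\operatorname{polylog}(r)$.

**Step 3: passage to $L^1$.** On $[-\Lambda,\Lambda]$, the function $t\mapsto\sigma(z-t)/\varphi(t)$ and its Lipschitz constant are both $O((1+|z|)e^{\Lambda^2})$. Replacing this function by its affine interpolant at $t_{j1},t_{j2}$ shows that
$$|\rho_j(z)|\lesssim(1+|z|)\,e^{2\Lambda^2}\,(|c_{j2}|+|c_{j3}|).$$
The projection of $F$ onto affine functions has $L^2$ norm at most $2\Gamma$. By (9) and the lower bound on $\Gamma$, there is a polylogarithmic $q\ge4$ with
$$\|F\|_{L^2}\le2\Gamma+1+\sum_j\|\rho_j\|_{L^2}\le e^q\,\Gamma.$$
By definition, $\Gamma=\mathbb E_x[FP]$ for a polynomial $P$ of degree at most $20$ with $\|P\|_{L^2}\lesssim1$. Hölder's inequality and (F2) give
$$\Gamma\le\|F\|_{L^1}^{1-2/q}\,\|F\|_{L^2}^{2/q}\,\|P\|_{L^q}\lesssim q^{10}\,\|F\|_{L^1}^{1-2/q}\,\Gamma^{2/q}.$$
Thus $\|F\|_{L^1}\gtrsim q^{-20}\Gamma\ge r^{-3/2}/\operatorname{polylog}(r)$, uniformly in $a$. ∎

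## C Standard Facts

**(F1) Hermite tensors** [8]. Let $x$ be standard Gaussian, $M$ a $k$-tensor and $F$ a polynomial. Then
$$\mathbb E[\langle M,He_k(x)\rangle F]=\mathbb E[\langle M,\nabla^k\rangle F],\qquad\mathbb E\langle M,He_k(x)\rangle^2=k!\,\|\operatorname{Sym}M\|^2,\qquad\mathbb EF=(e^{\Delta/2}F)(0).$$
The tensor $x^{\otimes j}$ is a linear combination of the tensors $\operatorname{Sym}(I^{\otimes i}\otimes He_{j-2i}(x))$, with coefficients independent of the dimension. Also,
$$\langle v^{\otimes k},He_k(x)\rangle=\|v\|^kHe_k(v\cdot x/\|v\|)=\mathcal H_k(v\cdot x,\|v\|^2)$$
for a fixed bivariate polynomial $\mathcal H_k$.

**(F2) Gaussian moments** [8, 9]. A degree $k$ Gaussian polynomial with values in a Euclidean space satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$. A standard Gaussian $n\times d$ matrix satisfies $\mathbb P(\|X\|_{\rm op}>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$.

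**(F3) Independent sums** [10]. For fixed $d_1\times d_2$ matrices $Z_i$ and independent uniform signs $\varrho_i$,
$$\mathbb P\Big(\Big\|\sum_i\varrho_iZ_i\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)e^{-t^2/(2\Sigma)},\qquad\Sigma=\max\Big(\Big\|\sum_iZ_iZ_i^*\Big\|_{\rm op},\Big\|\sum_iZ_i^*Z_i\Big\|_{\rm op}\Big).$$
For $N$ rank one operators between Hilbert spaces, restricting to their spans gives $d_1,d_2\le N$. If they are random and independent, with $N\le mn$ and $\Sigma=\tilde O(A^2)$, symmetrization therefore gives $\|\sum_i(Z_i-\mathbb EZ_i)\|_{\rm op}=\tilde O(A)$.

In particular, an average of $N$ i.i.d. vectors of size $\tilde O(A)$ is within $\tilde O(A/\sqrt N)$ of its mean. The same statements hold for conditionally independent terms and conditional means.

**(F4) The formulas of Sheppard and Schur.** For unit vectors $x,x'$ and an isotropic Gaussian $w$,
$$\mathbb E[\operatorname{sign}(w\cdot x)\operatorname{sign}(w\cdot x')]=\tfrac2\pi\arcsin(x\cdot x').$$
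For positive semidefinite $A$ and $G$, the Hadamard product satisfies $\|A\circ G\|_{\rm op}\le\|A\|_{\rm op}\max_iG_{ii}$.

**(F5) Symmetrization and contraction** [11]. For a class of integrable functions $g$,
$$\mathbb E\sup_g(\mathbb E-\mathbb E_n)g\le2\,\mathbb E\sup_g\frac1n\sum_i\varrho_i\,g(x_i,y_i).$$
For a bounded set $U\subset\mathbb R^n$ and $1$-Lipschitz functions $\ell_i$,
$$\mathbb E\sup_{t\in U}\sum_i\varrho_i\ell_i(t_i)\le\mathbb E\sup_{t\in U}\sum_i\varrho_it_i.$$
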